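# Sufficiency of Randomized Response Procedures in Large Anonymized Surveys

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized response (RR) procedures can be compared without choosing a loss function by asking whether one can be obtained from another by further randomization. This comparison is usually made for one respondent, whereas an agency analyzes and releases an anonymized file of many responses. We characterize when the file produced by one procedure can be converted exactly into the file produced by another. The characterization holds for any two fixed procedures with finitely many categories and responses, for all sufficiently large sample sizes, and up to an arbitrarily small additional randomization of the second procedure. For equal sample sizes there are two conditions: dominance in all two-decision problems for one respondent, and an inequality between Hellinger transforms. We also give the conditions when the first survey is larger by a fixed rational factor. They involve "populations" with negative and complex frequencies. As applications, we show that the admissible privacy preserving procedures are the same at every sample size. We also show that a sufficiently large file collected at parity γ can be generated exactly while looking at each true value with probability only λ, for any λ > (γ−1)/(γ+1). This threshold is sharp, and for three or more categories it cannot be attained record by record.

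**Key words and Phrases:** Admissibility; Hellinger transform; local differential privacy; positive polynomials; shuffle model; sufficiency of experiments.

## 1. Introduction

An agency that collects sensitive data under a privacy guarantee must choose its randomization device before it knows how the data will be used. It therefore needs a way to compare devices that does not depend on the eventual analysis. Blackwell's (1951, 1953) sufficiency of experiments serves this purpose, and Chai and Nayak (2017) used it to identify the admissible RR procedures for one respondent. The objective of this paper is to carry out the comparison for a whole survey.

Consider a variable with $k\ge2$ categories and unknown population frequencies $\pi=(\pi_1,\dots,\pi_k)'$. An RR procedure (Warner, 1965) is a transition probability matrix (TPM) $P_{m\times k}$, whose $j$th column is the response distribution in category $j$. We assume that no procedure has a zero row. A randomly selected person's response has distribution $P\pi$.

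The *parity* $\eta(P)$ is the largest ratio of two entries in the same row. Chai and Nayak (2017) showed that protection against all Bayesian privacy breaches amounts to a bound $\eta(P)\le\gamma$, which is local differential privacy at level $\log\gamma$. For $\gamma>1$, let $\mathcal C_\gamma$ consist of the procedures that satisfy this bound and have no proportional rows.

**Definition 1.1.** (Blackwell, 1951) *$P_{m\times k}$ is sufficient for $A_{r\times k}$, written $P\succeq A$, if $A=CP$ for some TPM $C$.*

**Theorem 1.1.** (Chai and Nayak, 2017) *The procedures that are admissible within $\mathcal C_\gamma$ under $\succeq$ form the class $\mathcal C_\gamma^0$ of those in which every row takes exactly two values, with ratio $\gamma$.*

Related results appear in Kairouz et al. (2016) and Nam et al. (2026). Definition 1.1 converts responses one at a time. A collector who holds $n$ responses may process them jointly, and so may be able to do more.

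Whether replication changes the comparison of experiments is a question of Blackwell (1951), and Torgersen (1970) showed that it can. Mu et al. (2021) characterized large sample sufficiency for generic experiments with two parameter values, using Rényi divergences. Farooq et al. (2024) and Verhagen et al. (2025) treated finitely many parameter values. Those results do not cover a survey, where one conversion must work for every $\pi$. Indeed, we shall find obstructions that lie outside the parameter space.

Our problem also arises in the shuffle model of privacy (Cheu et al., 2019), as the question of when one shuffled randomizer is a post-processing of another. Standard analyses of that model, such as Balle et al. (2019), decompose each response separately. We know of no earlier characterization of what joint processing can achieve in either setting.

Section 2 defines sufficiency of surveys and gives two equivalent forms. Section 3 contains the main results, Theorems 3.1 and 3.2, which characterize it for large samples up to an arbitrarily small perturbation of $A$. Section 4 gives applications to admissibility and subsampling, and Section 5 discusses limitations. The main existence proof is in the Appendix.

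## 2. A Criterion for Whole Surveys

Throughout, $\mathbf 1$ is a vector of ones. Inequalities, absolute values, products and real powers of vectors are taken coordinatewise. For a vector $\sigma$ of counts, $x^\sigma$ is the monomial $\prod_i x_i^{\sigma_i}$.

**Definition 2.1.** *Let $N\ge n\ge1$. We write $(P,N)\succeq(A,n)$ if there is a TPM $C$, not depending on $\pi$, such that*
$$(A\pi)^{\otimes n}=C\,(P\pi)^{\otimes N}\quad\text{for all }\pi. \tag{2.1}$$

An anonymized file is equivalent to its vector of response counts. The next lemma shows that Definition 2.1 can be stated without a sampling model, and turns it into a problem about polynomials.

**Lemma 2.1.** *The following are equivalent.*

*(a) $(P,N)\succeq(A,n)$.*

*(b) There is one randomization of the $P$-counts which, for every fixed list of $N$ true values, has the distribution of the $A$-counts of a simple random sample of $n$ of those values.*

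*(c) There is a polynomial $G(x,w)$ with nonnegative coefficients, homogeneous of degree $N$ in $x\in\mathbb C^m$ and of degree $n$ in $w\in\mathbb C^r$, such that for all $x,w$ and $h\in\mathbb C^k$,*
$$G(x,\mathbf 1)=(\mathbf 1'x)^N,\qquad G(Ph,w)=(\mathbf 1'h)^{N-n}(w'Ah)^n .$$

*Proof.* Counts are sufficient statistics, so (a) may be stated for a TPM $C(\tau\mid\sigma)$ from $P$-counts to $A$-counts. Averaging (b) over the multinomial distribution of the true counts gives (a), and completeness of that family gives the converse.

For (c), put $G=\sum_{\sigma,\tau}\binom N\sigma C(\tau\mid\sigma)x^\sigma w^\tau$. The first identity says that the nonnegative array $C$ is a TPM. The second, at $h=\pi$, equates the generating functions of the two sides of (2.1). It extends to all complex $h$ because both sides are homogeneous polynomials. □

For $N=n$, part (b) says that the anonymized $A$-file is a post-processing of the anonymized $P$-file of the same people. Then $P$ is at least as useful for every inference about their true counts. Also, every privacy guarantee for the $P$-file that is preserved by post-processing holds for the $A$-file. Exactness matters for this second conclusion, since a small error in total variation does not preserve a bound on Bayes factors.

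## 3. Characterization of Sufficiency in Large Surveys

Being a polynomial identity, (2.1) remains true when $\pi$ is replaced by any complex $h$ with $\mathbf 1'h=1$. Let
$$K=\{h\in\mathbb R^k:\ \mathbf 1'h=1,\ Ph>0\}.$$
Members of $K$ may have negative entries, but they give proper response distributions under $P$. Our first condition is:

**S1:** $Ah\ge0$ for all $h\in K$.

By Farkas' lemma, S1 says that $A=CP$ for some nonnegative matrix $C$. If the rows of $P$ are linearly independent, $\mathbf 1'CP=\mathbf 1'P$ forces $C$ to be a TPM. As $K$ is relatively open and $A$ has no zero row, S1 gives $Ah>0$ on $K$.

Now take any $h_1,\dots,h_J\in K$ and $h\in\mathbb C^k$ with $\mathbf 1'h=1$. Let $\alpha_l\ge0$ have sum 1, and let $\beta_l\ge0$ have sum $\beta$. For $Q=P$ or $A$, define
$$H_Q=\sum_i\prod_l (Qh_l)_i^{\alpha_l},\qquad R_Q=\sum_i |(Qh)_i|^{1+\beta}\prod_l (Qh_l)_i^{-\beta_l}.$$
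The first quantity is a Hellinger transform. For a ratio of sample sizes $\rho\ge1$, the remaining conditions are:

**S2:** $H_A\ge H_P^{\,\rho}$ for all such choices.

**S3:** $R_A\le R_P^{\,\rho}$ for all such choices.

**Lemma 3.1.** *If $(P,N)\succeq(A,n)$, then S1–S3 hold with $\rho=N/n$.*

*Proof.* For $h\in K$, (2.1) gives $(Ah)^{\otimes n}\ge0$, and summing over $n-1$ indices gives S1. By Hölder's inequality, the function $\prod t_l^{\alpha_l}$ is superadditive, and $|c|^{1+\beta}\prod t_l^{-\beta_l}$ is subadditive, for $c\in\mathbb C$ and $t_l>0$. Both are positively homogeneous of degree one. Hence applying a TPM cannot decrease $H$ or increase $R$. Both quantities are multiplicative under tensor products, so $H_A^n\ge H_P^N$ and $R_A^n\le R_P^N$. □

Our main theorem says that, apart from boundary cases, there is no other obstruction. Let $\bar a=A\mathbf 1/k$ and
$$A_\epsilon=(1-\epsilon)A+\epsilon\,\bar a\mathbf 1',\qquad 0<\epsilon<1 .$$
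Under $A_\epsilon$, the respondent replaces the true category by a uniformly chosen one with probability $\epsilon$, and then uses $A$.

**Theorem 3.1.** *Let $P$ and $A$ be any two procedures on $k$ categories. Let $\rho\ge1$ be rational, and let $n$ range over the positive integers for which $\rho n$ is an integer. The following are equivalent.*

*(a) For every $\epsilon\in(0,1)$, $(P,\rho n)\succeq(A_\epsilon,n)$ for all sufficiently large $n$.*

*(b) For every $\epsilon\in(0,1)$, $(P,\rho n)\succeq(A_\epsilon,n)$ for some $n$.*

*(c) Conditions S1, S2 and S3 hold.*

Clearly (a) implies (b). Applying Lemma 3.1 to $A_\epsilon$ and letting $\epsilon\to0$ shows that (b) implies (c). The proof that (c) implies (a) is in the Appendix.

**Remark 3.1.** The conversion in (a) is exact. It yields $A$ itself whenever $A=B_\epsilon$ for some $B$ satisfying S1–S3. This is the case, in particular, if $A$ has positive entries and all TPMs near $A$ satisfy the conditions.

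**Remark 3.2.** Take $\beta=0$ and $h=\pi+\mathrm{i}td$, with $\pi>0$, $d$ real and $\mathbf 1'd=0$. Then $R_Q=1+\frac{t^2}{2}\sum_i(Qd)_i^2/(Q\pi)_i+O(t^4)$. Thus S3 implies that the Fisher information of $A$ is at most $\rho$ times that of $P$. For $\rho=1$, this comparison at all $\pi$ is the "less noisy" order (see Makur and Polyanskiy, 2018). It reflects S3 only infinitesimally close to real populations.

For equal sample sizes, the complex vectors can be eliminated. Consider the condition:

**T:** $\|Ah\|_1\le\|Ph\|_1$ for all $h\in\mathbb R^k$.

The set $\{Q'c:0\le c\le\mathbf 1\}$ has support function $(\|Qh\|_1+\mathbf 1'h)/2$. So T says that every yes/no decision based on one $A$-response can be reproduced, in distribution, from one $P$-response.

**Theorem 3.2.** *We have $(P,n)\succeq(A_\epsilon,n)$ for every $\epsilon\in(0,1)$ and all sufficiently large $n$, depending on $\epsilon$, if and only if T holds and $H_A\ge H_P$ for all $h_1,\dots,h_J\in K$ and all weights $\alpha_l$.*

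*Proof.* We show that, for $\rho=1$, T is equivalent to S1 and S3 together. Condition S3 with $\beta=0$ gives T by homogeneity and continuity.

Conversely, assume T. For $h\in K$ we have $\|Ah\|_1\le1=\mathbf 1'Ah$, which gives S1. For real $c$, $t>0$ and $\beta>0$,
$$|c|^{1+\beta}t^{-\beta}=\beta(1+\beta)\int_0^\infty\Big(\frac{|c-ut|+|c+ut|}{2}-ut\Big)u^{\beta-1}\,du .$$
Applying T to $h\pm uh_1$ gives $R_A\le R_P$ for $J=1$ and every real $h$, whatever its sum. For $\beta=0$ this is T itself. The inequality extends to complex $h$, because $|c|^{1+\beta}$ is a constant multiple of the average over $\phi$ of $|\mathrm{Re}(e^{\mathrm{i}\phi}c)|^{1+\beta}$. It extends to general $J$ because $K$ is convex and
$$\prod_l t_l^{-\beta_l}=E\Big(\sum_l U_lt_l\Big)^{-\beta}$$
when $(U_l)$ has the Dirichlet distribution with parameters $\beta_l>0$. □

## 4. Comparison of Privacy Preserving Procedures

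### 4.1. Admissibility

We first identify cases in which joint processing gains nothing.

**Theorem 4.1.** *Suppose $(P,N)\succeq(A,n)$ for some $N\ge n$.*

*(a) Then $\eta(A)\le\eta(P)$. If the rows of $P$ are linearly independent, then $P\succeq A$.*

*(b) If $N=n$, and either $k=2$ or $A$ has two rows, then $P\succeq A$.*

*Proof.* Part (a) follows from S1, as nonnegative combinations of rows cannot increase parity. In (b), T holds. If $A$ has two rows, T is the assertion. If $k=2$, dominance in two-decision problems implies sufficiency (Blackwell, 1953). □

Call $A\in\mathcal C_\gamma$ *admissible at size $n$* if, for $P\in\mathcal C_\gamma$, the relation $(P,n)\succeq(A,n)$ implies $(A,n)\succeq(P,n)$.

**Theorem 4.2.** *For every $n$, the procedures admissible at size $n$ are exactly those in $\mathcal C_\gamma^0$.*

*Proof.* Let $A\in\mathcal C_\gamma^0$, $P\in\mathcal C_\gamma$ and $(P,n)\succeq(A,n)$. By T, each row $a$ of $A$ equals $\sum c_ip_i$, where the $p_i$ are the rows of $P$ and $0\le c_i\le1$. As in Chai and Nayak (2017), $a_j=\gamma a_l$ forces $p_{ij}=\gamma p_{il}$ whenever $c_i>0$, so such $p_i$ are proportional to $a$. Thus $a=c_ip_i$ for a single $i$, and different rows of $A$ use different $i$. The columns of both matrices add to 1, so $A$ and $P$ have the same rows.

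If $A\notin\mathcal C_\gamma^0$, Theorem 1.1 gives $P\in\mathcal C_\gamma$ with $P\succeq A$ and $A\not\succeq P$. If also $(A,n)\succeq(P,n)$, then $\|Ah\|_1=\|Ph\|_1$ for all $h$. This function determines the rows, since its gradient jumps by $2p_i$ across the hyperplane $p_i'h=0$. Hence $A\succeq P$, a contradiction. □

### 4.2. A Sharp Subsampling Result

For $0<\lambda<1$, let $D_\lambda$ report the true category with probability $\lambda$, and a blank otherwise. The relation $(D_\lambda,n)\succeq(A,n)$ means that the $A$-file can be generated exactly while each person's value is looked at with probability only $\lambda$. For one respondent, this is the "privacy blanket" decomposition of Balle et al. (2019), which gives $\lambda=1-1/\gamma$ for all procedures of parity at most $\gamma$. In a large file, the probability of being ignored rises from $1/\gamma$ to nearly $2/(\gamma+1)$.

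**Theorem 4.3.** *Let $k\ge2$, $\gamma>1$ and $\lambda_0=(\gamma-1)/(\gamma+1)$.*

*(a) If $\lambda>\lambda_0$ and $\eta(A)\le\gamma$, then $(D_\lambda,n)\succeq(A,n)$ for all sufficiently large $n$, depending on $A$ and $\lambda$.*

*(b) If $\lambda<\lambda_0$, there is an $A$ of parity $\gamma$ for which this fails at every $n$.*

*(c) $D_\lambda\succeq A$ for all $A$ with $\eta(A)\le\gamma$ if and only if*
$$\lambda\ge\frac{(k-1)(\gamma-1)}{1+(k-1)\gamma}.$$
*This bound exceeds $\lambda_0$ when $k\ge3$.*

*Proof.* For $P=D_\lambda$, the set $K$ is the open simplex and $\|Ph\|_1=\lambda\|h\|_1+(1-\lambda)|\mathbf 1'h|$. Let $d(A)$ be the largest total variation distance between two columns of $A$. Every $h$ is the sum of a vector with sum zero and a vector of constant sign, with their $\ell_1$ norms adding. It follows that T is equivalent to $d(A)\le\lambda$. Warner's procedure of parity $\gamma$, applied to any nontrivial yes/no question, has $d(A)=\lambda_0$. This proves (b).

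For (a), write $\lambda=(\gamma_1-1)/(\gamma_1+1)$ with $\gamma_1>\gamma$. For small $\epsilon$, we have $A=B_\epsilon$ with $\eta(B)\le\gamma_1$. After renaming, it therefore suffices to verify the conditions of Theorem 3.2 when $\lambda=\lambda_0$ and $\eta(A)\le\gamma$.

If a set of responses has probabilities $u$ and $v$ in two categories, then $u\le\gamma v$ and $1-v\le\gamma(1-u)$. Adding these gives $u-v\le\lambda_0$, so T holds.

Let $E$ denote averaging over $l$ with weights $\alpha_l$. Put $\mathsf G(t)=\exp E\log t$ and $\mu_j=\mathsf G(h_{lj})$, so that $H_P=1-\lambda_0+\lambda_0\sum\mu_j$. The inequality $H_A\ge H_P$ follows by summing
$$\mathsf G(a'h_l)\ge(1-\lambda_0)E(a'h_l)+\lambda_0\sum_ja_j\mu_j \tag{4.1}$$
over the rows $a$ of $A$. By homogeneity and concavity, we need only prove (4.1) for $a\in\{1,\gamma\}^k$.

Let $t$ be the mass that $h_l$ gives to $\{j:a_j=\gamma\}$. Put $y=a'h_l=1+(\gamma-1)t$ and $c=\mathsf G(y)$. By superadditivity and the arithmetic–geometric mean inequality,
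$$\sum_j a_j\mu_j\le\gamma\mathsf G(t)+\mathsf G(1-t)\le\gamma cE(t/y)+E(1-t).$$
Write $y=ce^\xi$, so that $E\xi=0$. Substitution shows that the right side of (4.1) is at most
$$c+\frac1{\gamma+1}E\big[c(e^\xi-1-\xi)-\gamma(e^{-\xi}-1+\xi)\big].$$
For $\xi\le0$, the bracket is nonpositive because $c\le\gamma$ and $\sinh\xi\le\xi$. For $\xi>0$, we use $\gamma\ge ce^\xi$ to bound it by $c\{2(e^\xi-1)-\xi(e^\xi+1)\}$. This is nonpositive because $\tanh(\xi/2)\le\xi/2$. Thus (4.1) holds.

For (c), note that $D_\lambda\succeq A$ if and only if $\sum_i\min_ja_{ij}\ge1-\lambda$. Each row sum is at most $1+(k-1)\gamma$ times the row minimum, so $\sum_i\min_ja_{ij}\ge k/\{1+(k-1)\gamma\}$. Equality holds for the $k\times k$ procedure $A^*$ whose entries are proportional to 1 on the diagonal and to $\gamma$ elsewhere. □

Together with Theorem 4.1(b), this shows that replication can change the comparison of equally large surveys if and only if $k\ge3$.

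**Remark 4.1.** The Hellinger condition in Theorem 3.2 cannot be omitted. Take $A=A^*$ with $k=3$ and $\gamma=27$, and take $P=D_{1/2}$. Then $d(A)=26/55$, so T holds. With equal weights and $h_1,h_2,h_3$ approaching the vertices of the simplex, $H_A\to27/55$, whereas $H_P\to1/2$.

**Remark 4.2.** The gain from joint processing is unbounded. For $A^*$, record by record conversion needs a value of $\lambda$ that tends to $1-1/\gamma$ as $k\to\infty$. In a sufficiently large file, any $\lambda>\lambda_1=2\max(1,\log\gamma)/(k-1)$ is enough.

To see this, note that $d=d(A^*)\le1/(k-1)$, and that Jensen's inequality gives $H_{A^*}\ge\gamma^{-1/k}$. Also, $-\log H_Q=\min_\nu\sum_l\alpha_l\,\mathrm{KL}(\nu\|Qh_l)$, and $A^*$ contracts Kullback–Leibler divergence by the factor $d$ (Cohen et al., 1993). Hence $H_{A^*}\ge H^d$, where $H=\sum\mu_j$. Using the first lower bound when $H\le1/2$ and the second otherwise gives $1-H_{A^*}\le\lambda_1(1-H)$. Now apply Theorem 3.2 with a slightly larger $\gamma$.

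## 5. Discussion

We characterized exact sufficiency between large RR surveys, or equivalently between large anonymized files, up to an arbitrarily small perturbation of the target procedure. At equal sample sizes, two-decision problems must still be won with a single response. The rest of Blackwell's requirement relaxes to an inequality between Hellinger transforms. The resulting order can be much weaker than the order for one respondent, although it has the same admissible procedures under a parity bound.

Our proof is an existence proof. It gives neither a bound on the required sample size nor an efficient conversion, although for given $N$ and $n$ Lemma 2.1(c) is a linear feasibility problem. We also do not determine when $\epsilon$ can be set to zero on the boundary of S1–S3.

## 6. Appendix: Proofs

We prove that (c) implies (a) in Theorem 3.1 by constructing the polynomial of Lemma 2.1(c). We first find a convex candidate for $n^{-1}\log G$ and make it analytic. We then approximate its exponential by a polynomial with the required exact values. Finally, we take a power to make the coefficients nonnegative.

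**Notation.** Assume S1–S3, fix $\epsilon$, and define $\delta$ by $(1-\delta)^3=1-\epsilon$. If $r=1$, or if the rows of $P$ are linearly independent, then $P\succeq A\succeq A_\epsilon$. We exclude these cases.

By S1, $A=LP$ for some matrix $L$. Adding $\mathbf 1'-\mathbf 1'L$ to its first row, we may assume $\mathbf 1'L=\mathbf 1'$. For $z=(x,w)\in\mathbb C^m\times\mathbb C^r$, put
$$s=\mathbf 1'x,\qquad \bar w=\bar a'w,\qquad g_t=(1-t)w'Lx+ts\bar w,\qquad F_t=|s|^{\rho-1}|g_t| .$$
Let $W_1=\{x\in P\mathbb C^k\}$, $W_2=\{w\in\mathbb C\mathbf 1\}$ and $W=W_1\cup W_2$. By Lemma 2.1, we need a polynomial of bidegree $(\rho n,n)$, with nonnegative coefficients, that agrees on $W$ with
$$T_n=s^{(\rho-1)n}g_\epsilon^{\,n}.$$

Let $X$ be the product of the projective spaces of $\mathbb C^m$ and $\mathbb C^r$. We also regard $W$ as a subset of $X$. The complex affine space $\mathcal E=\{s=\bar w=1\}$ is an open subset of $X$. Let $\Delta$ be its compact set of nonnegative points. Choose real affine coordinates $\theta=(\theta_0,\theta_1,\theta_2)$ on $\mathcal E$, with vector components, such that $W_i=\{\theta_i=0\}$ for $i=1,2$.

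With $\bar x=P\mathbf 1/k$, define the invertible linear map
$$M(x,w)=\big((1-\delta)x+\delta s\bar x,\ (1-\delta)w+\delta\bar w\mathbf 1\big).$$
It preserves $s$, $\bar w$, $W_1$ and $W_2$, and $g_\delta\circ M=g_\epsilon$. Its two diagonal blocks have positive entries. Hence, for a point $z$ of $X$,
$$|Mz|\le M|z|,\quad\text{strictly throughout at least one block if } z\notin\Delta. \tag{6.1}$$

A *weight* is a real function of positive $(x,w)$, possibly defined only on a subcone, such that $v(tx,t'w)=v(x,w)+\rho\log t+\log t'$. Setting $x_m=w_r=1$, we regard it as a function of the vector $\xi$ of logarithms of the other coordinates. Convexity and Hessians refer to $\xi$ unless stated otherwise. Both $\xi$ and $\theta$ are smooth coordinates on the interior of $\Delta$. The letters $c$ and $C$ now denote positive constants.

**Lemma 6.1.** *There is a convex weight $u$ such that $u=\log F_\delta$ at the positive points of $W$, and $F_\delta(z)\le e^{u(y)}$ whenever $z\in W$, $y>0$ and $|z|\le y$. On compact sets, $u$ is strongly convex and increases in each coordinate of $(x,w)$ at a rate bounded away from zero.*

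*Proof.* We claim that for $z\in W$, positive points $y_l\in W$ and probabilities $\alpha_l$,
$$|z|\le\prod_l y_l^{\alpha_l}\quad\text{implies}\quad F_0(z)\le\prod_lF_0(y_l)^{\alpha_l}. \tag{6.2}$$
Divide the $y_l$ into a group in $W_1$ and a group in $W_2$. By rescaling, take those in the first group to be $(Ph_l,w_l)$ with $h_l\in K$. Take those in the second to have $s=1$ and $w=\mathbf 1$, so that $F_0=1$ there. Let $\alpha_0$ be the total probability of the second group and $x_0$ the weighted geometric mean of its $x$-components. Then $\mathbf 1'x_0\le1$.

We may add $(\bar x,\mathbf 1)$ to both groups with small probability, perturb $z$, and pass to the limit. So assume $0<\alpha_0<1$ and $s\ne0$ at $z=(x,w)$. With products now over the first group,
$$|x|\le x_0^{\alpha_0}\prod(Ph_l)^{\alpha_l},\qquad |w|\le\prod w_l^{\alpha_l},$$
and the desired upper bound is $B=\prod(w_l'Ah_l)^{\alpha_l}$.

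Suppose $w=t\mathbf 1$, so that $F_0(z)=|t||s|^\rho$. Form $H$ with the exponents $\alpha_l/(1-\alpha_0)$. Hölder's inequality gives $|s|\le H_P^{1-\alpha_0}$ and $B\ge|t|H_A^{1-\alpha_0}$. So S2 gives (6.2).

Otherwise $x=tPh$ with $\mathbf 1'h=1$, and $F_0(z)=|t|^\rho|w'Ah|$. Form $R$ with $\beta_l=\alpha_l/\alpha_0$. The bound on $|x|$ gives $|t|R_P^{\alpha_0}\le1$, and Hölder's inequality gives $|w'Ah|\le BR_A^{\alpha_0}$. So S3 gives (6.2).

Define $u_0(y)$ as the infimum of $\sum\alpha_l\log F_0(y_l)$ over all such families with $y\le\prod y_l^{\alpha_l}$. It is finite, by (6.2) and comparison with multiples of $(\mathbf 1,\mathbf 1)$. It is a convex nondecreasing weight, and (6.2) gives both asserted relations with $F_0$ in place of $F_\delta$. Now take
$$u=\log\{(1-\delta)e^{u_0}+\delta s^\rho\bar w\}.$$
The relations with $F_\delta$ follow from the definition of $g_\delta$ and the triangle inequality. The last assertion holds because $\log(s^\rho\bar w)$ has those properties, and the second term's share of the sum is bounded below on compact sets. □

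The next step smooths $u$ without changing it on $W$. It is related to convex extension from a submanifold (Ghomi, 2001), but here two submanifolds cross.

Fix a closed ball $D$ in the $\xi$-space whose interior contains $M\Delta$. Since $g_\delta>0$ at the positive points of $W$, for large $\Lambda$ the formula
$$f=\log\{g_\delta+\Lambda(\theta_1'\theta_1)(\theta_2'\theta_2)\}\quad\text{on }\mathcal E$$
defines a real analytic weight near $D$. It equals $u$ on $W$.

**Lemma 6.2.** *There are matrices $B_j(\theta)$ of real polynomials such that the weights $v_j=f+\theta_1'B_j(\theta)\theta_2$ converge to $u$ uniformly on $D$ and have Hessians at least $cI$ there, with $c$ independent of $j$. For large $j$, they are increasing on a fixed neighborhood of $M\Delta$.*

*Proof.* All points in this proof are real. We work on a ball slightly larger than $D$, which may shrink from step to step. Hessian bounds for nonsmooth functions are in the sense of distributions. Put $W_0=W_1\cap W_2$.

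*Step 1: a smooth model near $W_0$.* Let $\ell$ be a supporting affine function of $u$ at $\xi_0\in W_0$. On $W$ we have $f-\ell\ge c|\xi-\xi_0|^2$, and $f-\ell$ vanishes at $\xi_0$. The tangent spaces of $W_1$ and $W_2$ together span the whole space. Hence $\xi_0$ is a critical point of $f-\ell$, and the Hessian of $f$ is positive definite on each tangent space.

Express this Hessian in the basis given by $\theta$, with blocks $S_{ij}(\theta_0)$. Replacing $S_{12}$ by $S_{10}S_{00}^{-1}S_{02}$, and $S_{21}$ by its transpose, makes it positive definite. Indeed, the Schur complement of $S_{00}$ becomes block diagonal with positive definite blocks. (The product is zero if $\theta_0$ is empty.) Thus
$$f_1=f+\theta_1'\big(S_{10}S_{00}^{-1}S_{02}-S_{12}\big)\theta_2$$
is smooth and strongly convex near $W_0$, and equals $u$ on $W$.

*Step 2: gluing.* Put $e=u-f_1$ and $t=(\|\theta_1\|^2+\|\theta_2\|^2)^{1/2}$. Since $u$ is convex and Lipschitz in $\xi$, the function $e+C\|\theta\|^2$ is locally convex in $\theta$.

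The point $\theta$ is the midpoint of $(\theta_0,2\theta_1,0)$ and $(\theta_0,0,2\theta_2)$, where $e=0$. So $e\le Ct^2$. Likewise $(\theta_0,0,0)$ is the midpoint of $\theta$ and $(\theta_0,-\theta_1,-\theta_2)$, which gives $e\ge-Ct^2$. Convexity on balls of radius $t$ then gives $\|\nabla e\|\le Ct$ almost everywhere.

Let $\chi=\chi_0(T^{-1}\log(1/t))$, where $\chi_0$ is smooth and increases from 0 on $(-\infty,1]$ to 1 on $[2,\infty)$. The first and second derivatives of $\chi$ are $O(1/(Tt))$ and $O(1/(Tt^2))$. Therefore $\hat u=u-\chi e$ satisfies
$$\nabla^2\hat u=(1-\chi)\nabla^2u+\chi\nabla^2f_1+O(1/T).$$
For large $T$, its Hessian is bounded below by a positive constant independent of $T$. It is smooth near $W_0$, equals $f$ on $W$, and tends uniformly to $u$ as $T\to\infty$.

*Step 3: smoothing elsewhere.* Let $\hat u_b$ be the convolution of $\hat u$, in $\xi$, with a smooth probability density of radius $b$. It has the same lower Hessian bound and Lipschitz bound. Put $e_b=\hat u_b-f$. As $b\to0$, the restrictions of $e_b$ to $W_1$ and $W_2$ tend to zero uniformly, and in $C^2$ near $W_0$.

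Consider random maps $\Gamma\theta=(\theta_0+\Gamma_0,\Gamma_1\theta_1,\Gamma_2\theta_2)$, where the vector $\Gamma_0$ and the matrices $\Gamma_1,\Gamma_2$ have a smooth joint density supported near $(0,I,I)$. These maps preserve $W_1$ and $W_2$. Put $\bar e_b=E(e_b\circ\Gamma)$. We have
$$f+e_b\circ\Gamma=\hat u_b\circ\Gamma+(f-f\circ\Gamma).$$
By the chain rule, a sufficiently small support makes the loss in the Hessian bound arbitrarily small, uniformly in $b$. It also makes $f+\bar e_b$ uniformly close to $\hat u_b$. Fix such a density.

The restrictions of $\bar e_b$ to $W_1$ and $W_2$ now tend to zero in $C^2$. Near $W_0$, this is inherited from $e_b$. At points $\theta\in W_i$ away from $W_0$, the random point $\Gamma\theta$ has a smooth density on $W_i$ that depends smoothly on $\theta$. Derivatives can then be placed on that density.

Multiply $\bar e_b$ by a fixed smooth cutoff equal to 1 near $D$, extend it by zero, and call the result $\tilde e$. The function
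$$\tilde e(\theta_0,0,\theta_2)+\tilde e(\theta_0,\theta_1,0)-\tilde e(\theta_0,0,0)$$
tends to zero in $C^2$. Subtracting it from $\tilde e$ leaves a function of the form $\theta_1'B(\theta)\theta_2$ with $B$ smooth, by Taylor's formula. Approximating $B$ by polynomials in $C^2(D)$ gives the $v_j$.

Finally, gradients of uniformly convergent convex functions accumulate, on interior compact sets, only at subgradients of the limit. So Lemma 6.1 gives the monotonicity. □

**Lemma 6.3.** *Let $Z$ be one of $\mathcal E$, $W_1\cap\mathcal E$ and $W_2\cap\mathcal E$. Consider a family of smooth increasing weights on a fixed real neighborhood of $M\Delta$, with Hessians at least $cI$. Suppose their restrictions to $Z$ extend holomorphically, with a common bound, to a fixed neighborhood of $Z\cap M\Delta$ in $Z$. Then there is one neighborhood of $Z\cap\Delta$ in $Z$ on which every member $v$ satisfies*
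$$\mathrm{Re}\,v(Mz)<v(M|z|)\quad\text{for } z\notin\Delta .$$

*Proof.* Write $Mz=y+\mathrm{i}d$ with $y$ and $d$ real, so that $y\in Z$. Let $\ell(\zeta)=v(y)+\sum_i\sigma_i\log(\zeta_i/y_i)$ be the tangent weight at $y$. The $\sigma_i$ are nonnegative, with sums $\rho$ and 1 over the two blocks.

On $Z$, the function $v-\ell$ vanishes to first order at $y$. It has a uniformly positive Hessian there and uniformly bounded third derivatives nearby. Hence
$$\mathrm{Re}\,(v-\ell)(y+\mathrm{i}d)\le-c\|d\|^2+C\|d\|^3\le0$$
when $z$ is close enough to $\Delta$. By (6.1) and local convexity,
$$\mathrm{Re}\,v(Mz)\le\ell(|Mz|)<\ell(M|z|)\le v(M|z|).\qquad\square$$

We shall use two published theorems, stated here for our space $X$. Let $\omega$ be its product Fubini–Study form. Functions homogeneous of bidegree $(N,n)$ are sections of a line bundle on $X$, and the global holomorphic sections are the polynomials of that bidegree.

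**Theorem 6.1.** (Hörmander, 1965; Demailly, 1982) *Let $e^{-\Phi}$ be a possibly singular Hermitian metric on a holomorphic line bundle over $X$, with $\mathrm{i}\partial\bar\partial\Phi\ge\omega$ as currents. Let $b$ be a $\bar\partial$-closed $(0,1)$-form with values in the bundle and $\int|b|^2e^{-\Phi}<\infty$. Then there is a section $Y$ with $\bar\partial Y=b$ and $\int|Y|^2e^{-\Phi}\le C\int|b|^2e^{-\Phi}$, where $C$ depends only on $X$.*

**Theorem 6.2.** (Catlin and D'Angelo, 1999) *Let $\mathcal R(\zeta,\bar\zeta')$ be a Hermitian polynomial, of bidegree $(N,n)$ in each argument. Suppose that on $X$, $\mathcal R(\zeta,\bar\zeta)>0$ and $\mathrm{i}\partial\bar\partial\log\mathcal R(\zeta,\bar\zeta)$ is positive definite. Suppose also that*
$$|\mathcal R(\zeta,\bar\zeta')|^2<\mathcal R(\zeta,\bar\zeta)\,\mathcal R(\zeta',\bar\zeta')$$
*for distinct points $\zeta,\zeta'$ of $X$. Then every sufficiently large power of $\mathcal R(\zeta,\bar\zeta)$ is a sum of squared moduli of holomorphic polynomials.*

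Using Theorem 6.1 with logarithmic poles to preserve prescribed values is a standard technique. The use of Theorem 6.2 to obtain positive coefficients is due to Tan and To (2018), whose criterion extends one of De Angelis (2003).

**Proof of Theorem 3.1, (c) implies (a).**

*Step 1: choice of the weight.* By Lemma 6.1 and (6.1),
$$F_\epsilon(z)=F_\delta(Mz)<e^{u(M|z|)}\quad\text{on } W\setminus\Delta .$$
All the $v_j$ restrict to $\log g_\delta$ on $W\cap\mathcal E$. So Lemma 6.3 gives this inequality with $v_j$ in place of $u$, on a neighborhood of $W\cap\Delta$ in $W$ that does not depend on $j$. On the compact remainder of $W$, it holds for large $j$ by uniform convergence.

Fix such a $v=v_j$. Put $\varphi(z)=v(M|z|)$, and let $U=v\circ M$, extended holomorphically near $\Delta$. Applying Lemma 6.3 with $Z=\mathcal E$, we obtain a neighborhood $\mathcal N$ of $\Delta$ such that
$$\begin{aligned}&F_\epsilon<e^{\varphi}\ \text{ on } W\setminus\Delta,\\ &\mathrm{Re}\,U<\varphi\ \text{ on }\mathcal N\setminus\Delta,\\ &e^{nU}=T_n\ \text{ on } W\cap\mathcal N .\end{aligned} \tag{6.3}$$

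We also have $\mathrm{i}\partial\bar\partial\varphi\ge c\,\omega$. Indeed, $\varphi$ is a supremum of functions $\text{const}+\sum\sigma_i\log(M|z|)_i$, with $\sigma$ as in Lemma 6.3. So it suffices to compare $\log\sum_jM_{ij}|x_j|$ with $\log\|x\|^2$, and likewise for $w$. In logarithmic coordinates, their Hessians are constant multiples of covariance matrices. The underlying probabilities are proportional to $M_{ij}|x_j|$ and to $|x_j|^2$, and the former dominate a fixed multiple of the latter. This gives the bound off the coordinate hyperplanes. It extends across them because the functions are continuous there.

*Step 2: a polynomial with the required values.* We measure a section $S$ of bidegree $(\rho n,n)$ by $|S|_n=|S|e^{-n\varphi}$. Choose a smooth cutoff $\chi_1$, supported in $\mathcal N$ and equal to 1 on an open neighborhood $\mathcal N_1$ of $\Delta$. Choose a smooth cutoff $\chi_2$, supported where $F_\epsilon<e^\varphi$ and equal to 1 near $W\setminus\mathcal N_1$. Define
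$$S_n=\chi_1e^{nU}+(1-\chi_1)\chi_2T_n .$$
By (6.3), $S_n=T_n$ on $W$, and $|S_n|_n$ is exponentially small outside any fixed neighborhood of $\Delta$.

Let $d_1$ be the Euclidean distance from $x/\|x\|$ to $P\mathbb C^k$, and $d_2$ the distance from $w/\|w\|$ to $\mathbb C\mathbf 1$. The form
$$\bar\partial S_n=(e^{nU}-\chi_2T_n)\,\bar\partial\chi_1+(1-\chi_1)T_n\,\bar\partial\chi_2$$
vanishes on $\mathcal N_1$ and is exponentially small. Near $W$ it equals $(e^{nU}-T_n)\bar\partial\chi_1$, and the holomorphic factor vanishes on both transversal components of $W$. Cauchy's estimates on sufficiently small polydiscs of fixed size therefore give
$$|\bar\partial S_n|_n\le Ce^{-cn}d_1d_2 .$$

Let $\nu_i\ge1$ be the complex codimension of $W_i$, and put $\psi=2\nu_1\log d_1+2\nu_2\log d_2$. Then $\psi\le0$ and $\mathrm{i}\partial\bar\partial\psi\ge-C\omega$. The function $d_1^2d_2^2e^{-\psi}$ is integrable, while $e^{-\psi}$ is not integrable near any point of $W$.

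For large $n$, Theorem 6.1 applies with $\Phi=2n\varphi+\psi$. It gives $Y_n$ with
$$\bar\partial Y_n=\bar\partial S_n,\qquad \int|Y_n|_n^2\,e^{-\psi}\le Ce^{-2cn}.$$
Thus $G_n=S_n-Y_n$ is a polynomial of bidegree $(\rho n,n)$. In particular, $Y_n$ is smooth, so finiteness of the integral forces $Y_n=0$ on $W$. Hence $G_n=T_n$ on $W$.

Now use the mean value inequality on fixed balls, chosen so small that the oscillation of $\varphi$ is less than half the relevant decay rate. Apply it to $Y_n$ inside $\mathcal N_1$, where $Y_n$ is holomorphic, and to $G_n$ away from $\Delta$. Since $\varphi=U$ on $\Delta$, we obtain:

(i) $G_ne^{-nU}\to1$ uniformly on some complex neighborhood of $\Delta$;

(ii) $|G_n|_n\to0$ uniformly outside every neighborhood of $\Delta$.

Replacing the coefficients of $G_n$ by their real parts preserves (i), (ii) and the values on $W$.

By (i), the weights $n^{-1}\log G_n\circ M^{-1}$ converge to $v$, with all derivatives, near $M\Delta$. For large $n$ they are therefore increasing and uniformly strongly convex there. Using Lemma 6.3 near $\Delta$, and (i) and (ii) elsewhere, we conclude that for all large $n$,
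$$|G_n(z)|<G_n(|z|)\quad\text{for } z\in X\setminus\Delta. \tag{6.4}$$

*Step 3: nonnegative coefficients.* Fix such an $n$, write $G=G_n$, and put $\mathcal R(\zeta,\bar\zeta')=G(\zeta\bar\zeta')$. Then $\mathcal R(\zeta,\bar\zeta)>0$. Locally, its logarithm is a convex increasing function of the quantities $\log(M|\zeta|^2)_i$. Each of these is a Fubini–Study potential on one factor of $X$, and the partial derivatives have a positive sum over each block. So the curvature condition of Theorem 6.2 holds.

For the same reason, $\log G$ is strictly increasing on nonnegative vectors with nonzero blocks. On each face of the orthant, it is also strictly convex in logarithmic coordinates, apart from the two scaling directions. It follows that
$$G(|\zeta||\zeta'|)^2\le G(|\zeta|^2)\,G(|\zeta'|^2),$$
strictly unless $|\zeta|$ and $|\zeta'|$ are proportional in both blocks. If the supports agree, this is strict convexity. If they differ, first delete the coordinates outside the common support and use strict monotonicity; the left side is zero if that support misses a block.

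Combining this with (6.4) verifies the last condition of Theorem 6.2. Thus, for all large $t$, $G(|\zeta|^2)^t$ is a sum of squared moduli of polynomials. Comparing the coefficients of $|\zeta^\sigma|^2$ shows that $G^t$ has nonnegative coefficients. As $G^t=T_{nt}$ on $W$, Lemma 2.1 gives $(P,\rho nt)\succeq(A_\epsilon,nt)$.

Finally, let $n_0$ be the denominator of $\rho$. The set of sample sizes at which sufficiency holds is closed under addition, since disjoint groups can be converted separately. It contains all large multiples of both $n$ and $n+n_0$, whose greatest common divisor is $n_0$. Hence it contains all large multiples of $n_0$. □
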